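# Hazard smoothing up to and beyond the last observation

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how accurately a hazard function can be estimated from $n$ randomly censored observations at a point where the expected number at risk is $n^{1-\tau}$. The last observation corresponds to $\tau=1$. The hazard is assumed to be analytic and of polynomial growth in a sector, and the observed times to have a regular tail of Weibull type. We show that the local minimax squared error, measured in probability, is $n^{-r(\tau)+o(1)}$, with an explicit exponent that is positive for every $\tau$. One estimator attains it without knowledge of the sector or the censoring. The exponent equals $1-\tau$ only up to a critical value $\tau_0<1$. Beyond that value the squared error is smaller than the reciprocal of the number at risk by a power of $n$. For $\tau<\tau_0$ we also find the exact minimax constant under bounded loss and the optimal local bandwidth. If the sector is known, a bias-corrected kernel smoother with a data-based bandwidth comes arbitrarily close to this constant.

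## 1. Introduction

This paper concerns the estimation of a hazard function $h$ at points where few individuals, or none, remain at risk. Kernel smoothers of the Nelson (1972) estimator were analysed by Ramlau-Hansen (1983), Tanner and Wong (1983) and Yandell (1983). With kernel $K$ and bandwidth $b$, their asymptotic variance at $x$ is

$$\frac{h(x)}{nb\bar L(x)}\int K^2, \tag{1.1}$$

where $n\bar L(x)$ is the expected number at risk. Müller and Wang (1990) took the divergence of (1.1) towards the last observation as their reason for choosing $b$ locally, and constructed efficient local bandwidths from pilot estimates of bias and variance. Their theory concerns a fixed interval on which $\bar L$ is bounded away from zero, so it does not reach the region where the divergence occurs. Is the divergence a property of the estimation problem, or only of the estimator? And what becomes of the optimal local bandwidth as the risk set is depleted?

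With finitely many derivatives, only logarithmic accuracy is possible at the last observation (Sect. 4). We answer both questions for hazards that are analytic in a sector $|\arg z|<\theta$, when $-\log\bar L(x)$ grows regularly like $x^\alpha$. The precise conditions are (2.1) and (2.2). This is a nonparametric class, which contains the Weibull and gamma hazards and their sums. Put $q=2\alpha\theta/\pi$ and

$$\tau_0=\frac2\pi\int_0^{\pi/2}\cos^q\phi\,d\phi,\qquad
r(\tau)=\frac2\pi\int_0^{\pi/2}\Big(1-\frac{\tau}{\tau_0}\cos^q\phi\Big)_+d\phi . \tag{1.2}$$

Where $\bar L(x)=n^{-\tau}$, the local minimax squared error is $n^{-r(\tau)+o(1)}$ in probability (Theorem 1). For $\tau\le\tau_0$ we have $r(\tau)=1-\tau$, as (1.1) suggests. For $\tau>\tau_0$, however, $r(\tau)>(1-\tau)_+$. If $\alpha=1$ and $\theta=\pi$, for example, the number at risk governs the error until $\sqrt n$ individuals remain, and the squared error at the last observation is $n^{-1/\pi+o(1)}$. For $\tau<\tau_0$ we obtain the exact constant and the optimal local bandwidth (Theorem 2). The normalized bandwidth tends to infinity as $\tau\uparrow\tau_0$.

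At a fixed point, efficient estimators of analytic densities were found by Golubev and Levit (1996), and under censoring by Belitser (1998); see also Belitser and Levit (2001). The bandwidth of that theory is the limit of ours as $\tau\to0$. For regression at a point where the design degenerates, Gaïffas (2005) obtained minimax rates under finite smoothness, which are slowly varying when the design density vanishes rapidly.

Extrapolation of an analytic function from a fixed observation region is governed by harmonic measure; compare Demanet and Townsend (2019), Trefethen (2020) and, in a statistical setting, *Extrapolation beyond overlap* (2027). Closest in spirit to Theorem 1 is the work of Batenkov, Demanet and Mhaskar (2019). They recover an entire function seen through a known, rapidly decaying window with bounded errors, and derive optimal exponents from weighted potential theory. In our problem the function is analytic only in a sector, the errors are stochastic, and the window $\bar L$ is unknown and depends on the function to be estimated. To our knowledge, the exponent (1.2) and the efficiency result of Theorem 2 are new.

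Section 2 introduces the assumptions and a pilot estimator. The two theorems are stated in Sect. 3 and discussed in Sect. 4. Their proofs occupy Sect. 5.

## 2. Preliminary results and pilot estimator

Let $T_1,\dots,T_n$ be i.i.d. lifetimes with d.f. $F$, hazard $h$ and cumulative hazard $H$. Let $C_1,\dots,C_n$ be i.i.d. censoring times with continuous d.f. $G$, independent of the lifetimes. The uncensored case $G\equiv0$ is allowed. We observe $X_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$, and suppose that $\bar L=(1-F)(1-G)$ is positive on $[0,\infty)$. The number at risk and the Nelson estimator are

$$Y(x)=\#\{i:X_i\ge x\},\qquad H_n(x)=\sum_{X_i\le x}\delta_i/Y(X_i).$$

The last observation is $X_{(n)}$. Throughout, $N=\log n$.

Let $S(\theta,p)=\{z:|z|>p,\ |\arg z|<\theta\}$, taken on the Riemann surface of the logarithm so that every $\theta>0$ is allowed. For $p\ge1$, let $\mathcal A(\theta,p)$ consist of the functions $f$ that are analytic on $S(\theta,p)$, real on $(p,\infty)$, and satisfy $|f(z)|\le|z|^p$. These classes increase with $p$ and decrease with $\theta$. Our first assumption is

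$$h\in\mathcal A(\theta,p)\quad\text{for some }\theta>0,\ p\ge1. \tag{2.1}$$

It does not restrict $h$ on $[0,p]$. Our second assumption is that, for large $x$, $h$ is positive, the total hazard $\ell=-\bar L'/\bar L$ is continuously differentiable, and

$$xh'(x)/h(x)=O(1),\qquad x\ell'(x)/\ell(x)\to\alpha-1\quad\text{for some }\alpha>0. \tag{2.2}$$

Fix $\tau>0$ and define $x_n$ by $\bar L(x_n)=n^{-\tau}$. By Karamata's theorem, $-\log\bar L$ is regularly varying with index $\alpha$. Hence $x_n=N^{1/\alpha+o(1)}$, and $h(x_n)$ lies between two fixed powers of $N$. Moreover,

$$Q_n(u):=-N^{-1}\log\bar L(x_ne^u)\to\tau e^{\alpha u}, \tag{2.3}$$

together with the first two derivatives, uniformly on compact sets. By monotonicity, (2.3) itself holds uniformly on every half-line $(-\infty,c]$.

Optimality will be local at $h$. Let $\mathcal U_n$ be the set of hazards $g=h(1+\gamma)$, where $\gamma$ is analytic on $S(\theta,0)$, real on $(0,\infty)$, and

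$$|\gamma(z)|\le N^{-1}(1+|z|)^{-p-2}. \tag{2.4}$$

We write $P_g$, $H_g$ and $\bar L_g$ when the true hazard is $g$. The censoring law and the point $x_n$ are not changed. By integration, all $H_g$ belong to one class $\mathcal A(\theta,p')$, and

$$\sup_{g\in\mathcal U_n}\sup_x|\log(\bar L_g(x)/\bar L(x))|=O(1/N). \tag{2.5}$$

**Lemma 1.** *Uniformly in $g\in\mathcal U_n$:*

(a) *With probability tending to one, $|H_n(x)-H_g(x)|\le N^2Y(x)^{-1/2}$ for all $x\le X_{(n)}$.*

(b) *For any sequence $c_n$, $\ \sup_{x\le c_n}|Y(x)/(n\bar L_g(x))-1|=O_p((n\bar L(c_n))^{-1/2})$.*

*Proof.* Let $M(x)=\sum_{X_i\le x}\delta_i-\int_0^xYg$ be the counting process martingale, and put $M_j(x)=\int_0^x1_{\{Y\ge2^j\}}Y^{-1}dM$. The maximum of $n$ standard exponential variables has mean at most $1+N$, so

$$EM_j(\infty)^2\le2^{-j}EH_g(X_{(n)})\le2^{-j}(1+N).$$

By Doob's inequality, $\sup|M_j|>N^22^{-(j+1)/2}$ has probability $O(N^{-3})$. Where $2^j\le Y(x)<2^{j+1}$, we have $H_n(x)-H_g(x)=M_j(x)$. Summing over $0\le j\le\log_2n$ gives (a). Part (b) is Doob's inequality for the martingale $Y(x+)/(n\bar L_g(x))-1$. □

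The pilot estimator is a function of widest analyticity within the band of Lemma 1. Put $p_n=\lceil\log N\rceil$, and call $f$ *admissible* if

$$|f(x)-H_n(x)|\le N^2Y(x)^{-1/2}\quad\text{for }p_n<x\le X_{(n)}. \tag{2.6}$$

Let $\tilde\theta$ be the largest of the numbers $j/p_n$, $1\le j\le p_n^2$, for which $\mathcal A(\tilde\theta,p_n)$ contains an admissible function. Let $\tilde H$ be any such function, or zero if there is none, and put $\tilde h=\tilde H'$. The admissible members of each class form a compact convex set, and a measurable choice is possible. Fitting the simplest function inside a band determined by the data is a familiar principle; compare Davies and Kovac (2001).

## 3. Main results

The first result gives the exponent at all depths in the tail. For $\tau>1$, the point $x_n$ lies beyond the last observation with probability tending to one.

**Theorem 1.** *Assume (2.1) and (2.2). Let $\tau>0$ and $\varepsilon>0$, and define $r$ by (1.2).*

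(a) *For every integer $\nu\ge0$,*

$$\sup_{g\in\mathcal U_n}P_g\big(|\tilde H^{(\nu)}(x_n)-H_g^{(\nu)}(x_n)|^2>n^{-r(\tau)+\varepsilon}\big)\to0 .$$

(b) *For every sequence of estimators $\hat h_n$, even if it uses knowledge of $h$ and $G$,*

$$\sup_{g\in\mathcal U_n}P_g\big(|\hat h_n-g(x_n)|^2>n^{-r(\tau)-\varepsilon}\big)\to1 .$$

(c) *For $\tau=1$, both statements remain true with $X_{(n)}$ in place of $x_n$.*

Thus $\tilde h$ attains the local minimax exponent at every hazard satisfying the assumptions, although it uses none of $\theta$, $p$, $\alpha$ and $G$. Two cases are:

| $q$ | number at risk at the transition | $r(1)$ |
|---|---|---|
| $1$ | $n^{1-2/\pi}$ | $\frac2\pi\arcsin\frac2\pi-1+\sqrt{1-4/\pi^2}\approx0.21$ |
| $2$ | $n^{1/2}$ | $1/\pi$ |

Now let $\tau<\tau_0$ and $t=\tau/\tau_0$. Define

$$\kappa=\frac1{2\theta}\int_t^1\frac{dw}{\sqrt{1-(t/w)^{2/q}}}
=\frac{qt}{2\theta}\int_0^{\arccos t^{1/q}}\frac{d\phi}{\cos^{q+1}\phi}. \tag{3.1}$$

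The second form shows that $\kappa$ is smooth in $(\alpha,\tau)$. The optimal local bandwidth and the corresponding variance will be

$$b^*(x_n)=\frac{x_n}{\kappa\log n},\qquad
\sigma_n^2=\frac{h(x_n)}{\pi\,n\,b^*(x_n)\,\bar L(x_n)} . \tag{3.2}$$

This variance is (1.1) for the kernel $\sin u/(\pi u)$. Note that $\sigma_n^2=n^{-(1-\tau)+o(1)}$.

Since $\bar L$ is not nearly constant over one bandwidth, the kernel has to be tilted. At $x=x_n$ we use, on the logarithmic time scale,

$$K_{b,\lambda}(u)=\frac{\sin(xu/b)}{\pi u}\exp\Big(-\frac{\lambda u}2-ANu^2\Big)1_{\{|u|\le d\}}, \tag{3.3}$$

where $A$ and $d$ are positive constants. The tilt and the bandwidth are estimated from the risk set. Put

$$\hat\lambda=N\log\frac{Y(x)}{Y(xe^{1/N})},\qquad
\hat\tau=\frac1N\log\frac n{Y(x)},\qquad
\hat\alpha=\frac{\hat\lambda}{N\hat\tau},$$

and let $\hat b$ be $b^*$ evaluated at $(\hat\alpha,\hat\tau)$. For $s>0$ and $K=K_{s\hat b,\hat\lambda}$, define

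$$\hat h(x,s)=\int K\Big(\log\frac zx\Big)\frac{dH_n(z)}z-\hat\beta(x),\qquad
\hat\beta(x)=\int K(u)\,\tilde h(xe^u)\,du-\tilde h(x). \tag{3.4}$$

If any of these quantities is undefined, set $\hat h(x,s)=0$. The term $\hat\beta$ is the convolution estimate of bias proposed by Müller and Wang (1990, (3.5)). They use it to select the bandwidth, whereas here it is subtracted.

**Theorem 2.** *Assume (2.1) and (2.2), and let $0<\tau<\tau_0$.*

(a) *There are $d_0,A_0>0$, depending only on $\alpha,\theta,\tau$, with the following property. If $0<d\le d_0$, $A\ge A_0$ and $0<s<1$, then for every sequence $g_n\in\mathcal U_n$, under $P_{g_n}$,*

$$\sigma_n^{-1}\big(\hat h(x_n,s)-g_n(x_n)\big)\xrightarrow{D}\mathcal N(0,1/s).$$

(b) *Let $W\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. Then, with the infimum taken over all estimators,*

$$\lim_{n\to\infty}\ \inf_{\hat h_n}\ \sup_{g\in\mathcal U_n}E_gW\Big(\frac{\hat h_n-g(x_n)}{\sigma_n}\Big)=EW(Z).$$

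By (b), the conclusion of (a) is false for every $s>1$. In this sense $b^*$ is the optimal local bandwidth.

## 4. Discussion

1. As $\tau\to0$ we have $\kappa\to1/(2\theta)$. This gives the familiar bandwidth $2\theta/\log n$, on the logarithmic time scale, for functions analytic in a strip of half-width $\theta$. As $\tau\uparrow\tau_0$, $\kappa$ vanishes like $(\tau_0-\tau)^{1/2}$. For $q=1$ the whole profile is elementary:

$$b^*(x)=\frac{2\theta x}{\{(\log n)^2-(\pi/2)^2(\log\bar L(x))^2\}^{1/2}}.$$

2. Weibull hazards and their finite sums satisfy (2.1) for every $\theta$. Gamma hazards satisfy it for $\theta<3\pi/2$, and hazards of finite exponential mixtures for $\theta<\pi/2$. In these cases (2.2) holds under Weibull censoring or without censoring. The lower bounds refer to the neighbourhood $\mathcal U_n$ for the chosen $\theta$. At a hazard that is analytic in a wider sector, $\tilde h$ automatically has the exponent of that sector.

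3. The largest observations are not needed. Fix $\tau_1\in(\tau_0,1)$. The proof of Theorem 1(a) is unchanged if (2.6) is imposed only where $Y(x)\ge n^{1-\tau_1}$. A study stopped when that many individuals remain therefore attains the same exponent $r(\tau)$ for every $\tau$.

4. The case $\nu=0$ of Theorem 1(a) gives

$$e^{-\tilde H(x_n)}/(1-F(x_n))=1+O_p(n^{-r(\tau)/2+\varepsilon}).$$

Without censoring, tail probabilities as small as $n^{-\tau}$, for any fixed $\tau$, are thus estimated with polynomially small relative error. De Valk (2016) studies this range of probabilities under tail limit conditions, without analyticity.

5. Finite smoothness does not allow such rates. Take $\tau=1$, $k\ge1$, and a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. For $\gamma_n(x)=N^{-k}\psi(N\log(x/x_n))$, the functions $x^j\gamma_n^{(j)}(x)$, $j\le k$, are uniformly bounded, while $n\int\gamma_n^2h\bar L=O(N^{-2k})$. By Lemma 4 below, $h$ and $h(1+\gamma_n)$ are asymptotically indistinguishable. Their relative difference at $x_n$ is $(\log n)^{-k}$.

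6. For $\tau\ge\tau_0$ we determine only the exponent, and the estimator attaining it is not a kernel smoother. The band (2.6) was chosen to simplify the proofs. We make no claim about its performance in moderate samples.

## 5. Auxiliary results and proofs

We use the variable $y=u+iv=\log(z/x_n)$, in which the sector becomes a strip. The letter $c$ denotes positive constants, and $\log_n=N^{-1}\log$.

On $\Omega=\{|v|<2\theta\}$ define, with the principal branch of the arccosine,

$$\omega(y)=1-\frac2\pi\operatorname{Re}\arccos e^{-\pi y/(2\theta)}.$$

For $|v|<\theta$ this is the harmonic measure of $(-\infty,0]$ in the strip slit along that half-line. Put $y_0=\alpha^{-1}\log(\tau_0/\tau)$ and

$$V(y)=\int_0^1\omega(y-y_0-\alpha^{-1}\log w)\,dw. \tag{5.1}$$

Representing a weighted extremal potential as a mixture of unweighted ones is a device from potential theory with external fields; see Saff and Totik (1997) and Buyarov and Rakhmanov (1999).

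**Lemma 2.** (a) *$V$ is bounded, uniformly continuous and superharmonic on $\Omega$, even in $v$, and harmonic off $(-\infty,y_0]$. It vanishes for $|v|=\theta$, and $0<V\le1$ for $|v|<\theta$.*

(b) *For real $u$, $V(u)=r(\tau e^{\alpha u})\ge(1-\tau e^{\alpha u})_+$, with equality for $u\le y_0$.*

(c) *If $\tau<\tau_0$, then $V(y)=1-\tau-\alpha\tau u-2\kappa|v|+O(|y|^2)$ as $y\to0$.*

*Proof.* (a) On $\mathbb C\setminus(-\infty,-1]$, the function $\operatorname{Re}\arccos\zeta$ is continuous and nonnegative. It vanishes on $[1,\infty)$ and is harmonic elsewhere, so it is subharmonic. It equals $\pi/2$ on the imaginary axis and is smaller in the right half-plane. Uniformly in $v$, $\omega(y)$ tends to $0$ as $u\to\infty$ and to $1-|v|/\theta$ as $u\to-\infty$. Thus $\omega$ has the properties in (a), with $0$ in place of $y_0$, and they pass to the mixture (5.1).

(b) For real $u$, $\omega(u)$ is the proportion of $\phi\in[0,\pi/2]$ with $\cos^q\phi\le e^{-\alpha u}$. The integrand in (5.1) is therefore the proportion with $w\ge(\tau e^{\alpha u}/\tau_0)\cos^q\phi$. Fubini's theorem gives $V(u)=r(\tau e^{\alpha u})$. The remaining assertions follow from (1.2).

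(c) Here $y_0>0$. The function $V(y)-\operatorname{Re}(1-\tau e^{\alpha y})$ is harmonic in an upper half-disc about $0$ and vanishes on its diameter. By reflection, it is smooth up to the diameter. Since $V$ is even in $v$, it remains only to compute the one-sided derivative in $v$ at $0$. Differentiation gives

$$|\nabla\omega(a+iv)|=\theta^{-1}|e^{\pi(a+iv)/\theta}-1|^{-1/2}\le\theta^{-1}|e^{\pi a/\theta}-1|^{-1/2}.$$

At $v=0+$, the derivative $-\partial_v\omega$ equals the right side if $a<0$, and is zero if $a>0$. In (5.1) at $y=0$ we have $e^{\pi a/\theta}=(t/w)^{2/q}$, where $t=\tau/\tau_0$. The bound is integrable in $w$, so dominated convergence yields $-\partial_vV=2\kappa$. □

**Lemma 3.** *Let $\mathcal K$ be a compact subset of $\{|v|<\theta\}$, and let $\nu\ge0$ and $\varepsilon>0$. With $P_g$-probability tending to one, uniformly in $g\in\mathcal U_n$,*

$$|(\tilde H-H_g)^{(\nu)}(x_ne^y)|\le n^{-V(y)/2+\varepsilon}\quad\text{for all }y\in\mathcal K .$$

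*Proof.* Let $V_1$ and $y_1$ be defined like $V$ and $y_0$, with an angle $\theta_1<\theta$. Since (5.1) is jointly continuous in $y$ and the angle, we may choose $\theta_1$ so that $\mathcal K\subset\{|v|<\theta_1\}$ and $V_1\ge V-\varepsilon/2$ near $\mathcal K$.

By Lemma 1(a), $H_g$ is admissible with probability tending to one. For large $n$ it follows that $\tilde\theta>\theta_1$. Hence $\Delta=\tilde H-H_g$ is analytic on $S(\theta_1,p_n)$, with $|\Delta(z)|\le2|z|^{p_n}$, and $|\Delta|\le2N^2Y^{-1/2}$ on $(p_n,X_{(n)}]$.

As $\tau e^{\alpha y_1}<1$, Lemma 1(b), (2.3), (2.5) and Lemma 2(b) give $Y(x_ne^u)=n^{V_1(u)+o_p(1)}$, uniformly for $u\le y_1$. Put $\rho_n=\log(x_n/p_n)$, which tends to infinity. With probability tending to one, therefore,

$$|\Delta(x_ne^u)|\le n^{-V_1(u)/2+\varepsilon/4},\qquad-\rho_n<u\le y_1. \tag{5.2}$$

On the half-strip $\{u>-\rho_n,\ |v|<\theta_1\}$, slit along $(-\rho_n,y_1]$, consider

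$$\Psi(y)=\log_n\frac{|\Delta(x_ne^y)|}{2|x_ne^y|^{p_n}}+\frac{V_1(y)}2-\frac\varepsilon4-e^{-a(u+\rho_n)}\cos av,\qquad a=\frac\pi{3\theta_1}.$$

This function is subharmonic and bounded above, and its first term is nonpositive. Its upper limit at each finite boundary point is at most zero. On the horizontal sides this holds because $V_1=0$, on the slit by (5.2), and on the vertical side because $V_1/2\le1/2\le\cos av$. The Phragmén–Lindelöf principle (Ransford, 1995, Sect. 2.3) gives $\Psi\le0$.

Since $p_n\log x_n=o(N)$ and $\rho_n\to\infty$, we obtain $\log_n|\Delta(x_ne^y)|\le-V(y)/2+\varepsilon/2+o(1)$ near $\mathcal K$. Cauchy's estimate on discs of radius $1/N$ gives the bound for the derivatives. □

*Proof of the upper bounds in Theorem 1.* Part (a) is Lemma 3 at $y=0$, since $V(0)=r(\tau)$. If $\tau=1$, then (2.3) and (2.5) imply that $\log(X_{(n)}/x_n)\to0$ in probability, uniformly over $\mathcal U_n$. The upper bound in (c) follows by taking for $\mathcal K$ a short interval about $0$. □

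The next estimates serve both parts of Theorem 2. Let $\tau<\tau_0$, and put $\lambda_n=NQ_n'(0)\sim\alpha\tau N$ and

$$\Xi(y)=\tfrac12\{V(y)-1+\tau+\alpha\tau u\}+\kappa|v| .$$

By Lemma 2(c) and (2.3), we can choose $d_0<\theta$ with $\tau e^{\alpha d_0}<1$, and a constant $C_0$, such that for $|u|,|v|\le d_0$ and large $n$,

$$|\Xi(y)|\le C_0|y|^2,\qquad
\Big|\log\frac{\bar L(x_ne^u)}{\bar L(x_n)}+\lambda_nu\Big|\le C_0Nu^2. \tag{5.3}$$

Set $A_0=C_0+1$, and fix $A\ge A_0$ and $d\le d_0$. Given $\mu>0$, let $R$ be the rectangle $|u|\le d$, $|v|\le\min\{d_0,\mu/(A+C_0+1)\}$. Then

$$|\Xi(y)|-A\operatorname{Re}y^2-\mu|v|\le-|y|^2\quad\text{on }R. \tag{5.4}$$

*Proof of Theorem 2(a).* Write $x=x_n$ and $g=g_n$, and parametrize (3.3) by $\Lambda=x/b$ and $\lambda$. With $\hat\Lambda=x/(s\hat b)$ we have $\hat h(x,s)-g(x)=D(\hat\Lambda,\hat\lambda)+B$, where

$$D(\Lambda,\lambda)=\int K_{b,\lambda}\Big(\log\frac zx\Big)\frac{d(H_n-H_g)(z)}z,\qquad
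B=\int_{-d}^df(u)\frac{\sin\hat\Lambda u}{\pi u}\,du-f(0),$$

and $f(y)=(g-\tilde h)(xe^y)\exp(-\hat\lambda y/2-ANy^2)$.

Let $\Lambda^\circ$ and $\lambda^\circ$ be the nonrandom values obtained from $\hat\Lambda$ and $\hat\lambda$ on replacing $Y$ by $n\bar L_g$. From (2.5), (5.3), Lemma 1(b) and the smoothness of $\kappa$,

$$\lambda^\circ=\lambda_n+O(1),\qquad\Lambda^\circ\sim\kappa N/s,\qquad
|\hat\lambda-\lambda^\circ|+|\hat\Lambda-\Lambda^\circ|=O_p(n^{-c}). \tag{5.5}$$

We first bound $B$. Take $\mu=\kappa(1/s-1)$ in (5.4). With probability tending to one, $f$ is analytic near $R$. Let $\partial_+$ and $\partial_-$ be the upper and lower halves of the boundary of $R$, both directed from $-d$ to $d$. The residue theorem gives

$$2\pi iB=\int_{\partial_+}f(y)e^{i\hat\Lambda y}\frac{dy}y-\int_{\partial_-}f(y)e^{-i\hat\Lambda y}\frac{dy}y .$$

By Lemma 3 and (5.5), uniformly on these paths,

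$$\log_n\big(|f(y)|e^{-\hat\Lambda|v|}\big)\le-\frac{1-\tau}2-\Xi(y)-A\operatorname{Re}y^2-\mu|v|+o_p(1).$$

The paths stay away from $0$, so (5.4) yields $B=O_p(n^{-(1-\tau)/2-c})=o_p(\sigma_n)$.

Next we remove the randomness of the parameters. By Lemma 1(b), $Y(xe^u)/(n\bar L(xe^u))\to1$ in probability, uniformly for $|u|\le d$. If $\lambda=\lambda_n+O(1)$, then (5.3) gives

$$\sup_{|u|\le d}e^{-\lambda u/2-ANu^2}Y(xe^u)^{-1/2}=O_p(n^{-(1-\tau)/2}). \tag{5.6}$$

The partial derivatives of $D$ are integrals of the same form as $D$, with $\sin(\Lambda u)/u$ replaced by $\cos\Lambda u$ or $-\frac12\sin\Lambda u$. Integrate by parts and use Lemma 1(a) and (5.6). This bounds both derivatives by $O_p(N^3n^{-(1-\tau)/2})$, uniformly within distance $1$ of $(\Lambda^\circ,\lambda^\circ)$. By (5.5),

$$D(\hat\Lambda,\hat\lambda)=D(\Lambda^\circ,\lambda^\circ)+o_p(\sigma_n).$$

Finally, on the event $Y(xe^d)>0$, the term $D(\Lambda^\circ,\lambda^\circ)$ is a stochastic integral with respect to $M$. Its predictable variation is

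$$\int_{-d}^d\frac{\sin^2\Lambda^\circ u}{\pi^2u^2}\,e^{-\lambda^\circ u-2ANu^2}\frac{g(xe^u)}{xe^uY(xe^u)}\,du
=\frac{h(x)}{xn^{1-\tau}}\frac{\Lambda^\circ}\pi(1+o_p(1))
=\frac{\sigma_n^2}s(1+o_p(1)).$$

Here we substituted $u=w/N$ and used dominated convergence, which is justified by (2.2), (5.3) and (5.5). By (5.6), the predictable integrand is uniformly

$$O_p\big(Nn^{-(1-\tau)/2}Y(xe^d)^{-1/2}\big)=o_p(\sigma_n).$$

The martingale central limit theorem (Andersen et al., 1993, Sect. II.5) completes the proof. □

For the lower bounds, write $I(\gamma)=n\int_0^\infty\gamma^2h\bar L\,dx$.

**Lemma 4.** *Let $\gamma_n$ be real functions with $\sup|\gamma_n|\to0$ and $I(\gamma_n)\to I<\infty$. Then under $P_h$, for every fixed real $t$,*

$$\log\frac{dP_{h(1+t\gamma_n)}}{dP_h}=tS_n-\frac{t^2I}2+o_p(1),\qquad S_n\xrightarrow{D}\mathcal N(0,I).$$

*If $I=0$, the total variation distance between the two laws tends to zero.*

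*Proof.* With $S_n=\int\gamma_n\,dM$, the log-likelihood ratio is

$$\sum\delta_i\log(1+t\gamma_n(X_i))-t\int\gamma_nhY
=tS_n-\frac{t^2}2(1+o(1))\sum\delta_i\gamma_n(X_i)^2 .$$

The last sum is the quadratic variation of $S_n$. It has mean $I(\gamma_n)$ and variance at most $I(\gamma_n)\sup\gamma_n^2\to0$. The jumps are uniformly small, so the martingale central limit theorem applies. If $I=0$, the likelihood ratio tends to one in probability, which gives the last assertion. □

We shall use perturbations $\gamma_n(z)=\Gamma_n(\log(z/x_n))$, and need two facts about them. First, suppose that $\Gamma_n$ is analytic for $|v|<\theta$ and real on the real axis. Since $x_n=n^{o(1)}$, condition (2.4) shows that, for fixed $t$ and large $n$,

$$|\Gamma_n(y)|\le n^{-c}e^{-u^2/2}\ \text{ for }|v|<\theta
\quad\Longrightarrow\quad h(1+t\gamma_n)\in\mathcal U_n. \tag{5.7}$$

Second, for any measurable $\Gamma_n$,

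$$|\Gamma_n(u)|\le n^{-V(u)/2-c}e^{-u^2/2}\ \text{ for real }u
\quad\Longrightarrow\quad I(\gamma_n)\to0. \tag{5.8}$$

Indeed, (2.3), the monotonicity of $\bar L$ and Lemma 2(b) give $n\bar L(x_ne^u)\le n^{V(u)+o(1)}$ uniformly on $\mathbb R$. Also, by (2.1),

$$\int_0^\infty e^{-\log^2(x/x_n)}h(x)\,dx\le H(p)+O(x_n^{p+1})=n^{o(1)}.$$

*Proof of Theorem 2(b).* The upper bound follows from part (a) on letting $s\uparrow1$. For the lower bound we construct a least favourable perturbation near $y=0$, and then correct it to be analytic and small in the whole strip. The correction follows the peak function method of complex geometry (compare Tian, 1990).

Fix $0<s<1$ and put

$$\Phi_n(y)=a_n\frac{\sin\Lambda y}{\Lambda y}\exp\Big(\frac{\lambda_ny}2-ANy^2\Big),\qquad
\Lambda=s\kappa N,\qquad a_n=\frac{\sqrt s\,\sigma_n}{h(x_n)} .$$

Take $\mu=(1-s)\kappa$ in (5.4). Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$, we have, uniformly on $R$,

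$$\log_n|\Phi_n(y)|+\frac{V(y)}2\le\Xi(y)-A\operatorname{Re}y^2-\mu|v|+o(1)\le-|y|^2+o(1). \tag{5.9}$$

In particular, $|\Phi_n|\le n^{-V/2-2c}$ on $R\setminus\frac14R$ for some $c>0$ and large $n$.

We use Theorem 4.4.2 of Hörmander (1990) in one variable. It states that if $U$ is subharmonic on an open set $\Omega\subset\mathbb C$ and $\int_\Omega|f|^2e^{-U}<\infty$, then $\bar\partial\psi=f$ has a solution with

$$\int_\Omega|\psi|^2e^{-U}(1+|y|^2)^{-2}\le\int_\Omega|f|^2e^{-U}.$$

Let $0\le\chi\le1$ be smooth, supported in $R$ and equal to $1$ on $\frac12R$. Apply the theorem with $U=-NV$ and $f=e^{y^2}\Phi_n\bar\partial\chi$, and call the solution $\psi_n$. The right side above is $O(n^{-4c})$, and

$$\Gamma_n=\chi\Phi_n-e^{-y^2}\psi_n$$

is analytic on $\Omega$. We claim that, for large $n$,

$$|\Gamma_n(y)-\Phi_n(y)1_{\frac12R}(y)|\le n^{-V(y)/2-c}e^{-u^2/2},\qquad|v|\le\theta. \tag{5.10}$$

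To see this, consider the disc of radius $1/N$ about $y$, on which $V=V(y)+o(1)$ uniformly in $y$. If the disc lies in $\frac12R$, then $\psi_n$ is analytic on it, and we apply the mean value inequality to $|\psi_n|^2$. Otherwise the disc misses $\frac14R$, so $|\chi\Phi_n|\le n^{-V/2-2c}$ on it, and we apply the mean value inequality to $|e^{y^2}\Gamma_n|^2$. In either case the left side of (5.10) is at most $n^{-V(y)/2-2c+o(1)}(1+|y|^2)e^{-u^2}$, which proves the claim.

Replacing $\Gamma_n(y)$ by $\frac12\{\Gamma_n(y)+\overline{\Gamma_n(\bar y)}\}$ preserves (5.10) and makes $\Gamma_n$ real on the real axis. The function $V$ is nonnegative on the strip and bounded away from zero on $R$. Hence (5.9), (5.10) and (5.7) show that $g_t=h(1+t\gamma_n)$ belongs to $\mathcal U_n$ for large $n$, uniformly for bounded $t$. By (5.10) at $y=0$,

$$g_t(x_n)=h(x_n)+t\sqrt s\,\sigma_n(1+o(1)). \tag{5.11}$$

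By (5.8), the difference in (5.10) is negligible in the norm $I(\cdot)^{1/2}$. For the main term, the substitution $u=w/N$ and (5.3) give

$$n\int_{-d/2}^{d/2}\Phi_n(u)^2\,(h\bar L)(x_ne^u)\,x_ne^u\,du
\sim a_n^2\,n^{1-\tau}h(x_n)\,x_n\,\frac\pi\Lambda=1 .$$

Thus Lemma 4 applies with $I=1$.

The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, under this likelihood expansion, all estimators $\hat t_n$ satisfy

$$\lim_{m\to\infty}\liminf_{n\to\infty}\sup_{|t|\le m}E_{g_t}W_1(\hat t_n-t)\ge EW_1(Z)$$

for every loss $W_1$ of the type considered. Take $W_1=W(\sqrt s\,\cdot)$, and use (5.11) and the uniform continuity of $W$. The lower limit of the minimax risk is then at least $EW(\sqrt sZ)$. Let $s\uparrow1$. □

*Proof of the lower bounds in Theorem 1.* If $\tau<\tau_0$, then $n^{-r(\tau)-\varepsilon}=o(\sigma_n^2)$. Part (b) follows from Theorem 2(b), applied to losses $0\le W\le1$ that vanish near zero and have $EW(Z)$ close to one.

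Now let $\tau\ge\tau_0$, so that $y_0\le0$. Put $J=\lceil\sqrt N\rceil$, $a=N/(2J)$ and $e_j=y_0+\alpha^{-1}\log(j/J)$, and define

$$\Pi_n(y)=\prod_{j=1}^Je^{-a}\cosh\Big(\frac{2a}\pi\arccos e^{-\pi(y-e_j)/(2\theta)}\Big).$$

The arccosine changes sign across $[1,\infty)$ and the hyperbolic cosine is even. Therefore $\Pi_n$ is analytic on $\Omega$ and real on the real axis.

The $j$th factor has modulus at most $e^{-a\omega(y-e_j)}$. For real $y\ge y_0$ the arccosine is real, and the factor is at least half of that bound. For real $u$, the integrand of (5.1) is nondecreasing in $w$ with values in $[0,1]$, so

$$V(u)\le\frac1J\sum_{j=1}^J\omega(u-e_j)\le V(u)+\frac1J .$$

Consequently $|\Pi_n|\le1$ for $|v|\le\theta$, and

$$|\Pi_n(u)|\le n^{-V(u)/2}\quad(u\in\mathbb R),\qquad
\Pi_n(u)\ge2^{-J}e^{-a}n^{-V(u)/2}=n^{-V(u)/2-o(1)}\quad(u\ge y_0).$$

Take $\Gamma_n(y)=n^{-\varepsilon/4}e^{-y^2}\Pi_n(y)$ and $g_t=h(1+t\gamma_n)$ for $t=1,\dots,m$. By (5.7), these hazards lie in $\mathcal U_n$ for large $n$. By (5.8) and Lemma 4, each $P_{g_t}$ approaches $P_h$ in total variation.

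The values $g_t(x_n)$ are at least $n^{-r(\tau)/2-\varepsilon/4-o(1)}$ apart. For large $n$, the events

$$E_t=\{|\hat h_n-g_t(x_n)|^2\le n^{-r(\tau)-\varepsilon}\}$$

are therefore disjoint, and $\min_tP_{g_t}(E_t)\le1/m+o(1)$. Since $m$ is arbitrary, (b) follows.

For (c), we have $\tau=1$, $y_0<0$ and $\log(X_{(n)}/x_n)\to0$ in probability. With $P_h$-probability tending to one, the values $g_t(X_{(n)})$ are thus at least $n^{-r(1)/2-\varepsilon/3}$ apart. On that event the corresponding sets $E_t$ are again disjoint, and the same argument applies. □
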